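# Quasi-Local Detailed Balance beyond KMS Requires Dispersionless Modes in Translation-Invariant Spin Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each quantum $\chi^2$-divergence has its own detailed-balance condition, under which it gives the exact contraction rate of a channel. Yet quasi-local Gibbs samplers for general Hamiltonians are known for only one of these conditions, the KMS condition. We determine when any other can be met. Take a translation-invariant qubit Hamiltonian with exponentially decaying interactions, in any dimension and at any finite nonzero temperature. We prove that a nonzero translation-invariant quasi-local Lindbladian with non-KMS detailed balance exists if and only if the Hamiltonian has a glider, that is, a quasi-local operator which it transports without spreading. We rule out gliders for Baire-generic number-conserving interactions in every dimension, and for the transverse-field Ising and isotropic Heisenberg chains. For these models, every uniformly quasi-local sequence of samplers on growing tori with a fixed non-KMS detailed balance has a spectral gap tending to zero. This covers all primitive samplers in that class which are gradient flows of the relative entropy.

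## I. Introduction

A classical Markov chain has one notion of reversibility. A quantum channel has one for each standard monotone function $g$ [2], and these notions are inequivalent [3]. Tan, Tomamichel and George [1] bound the contraction rate of a primitive channel under a quantum $f$-divergence by its $\chi^2_g$ strong data-processing constant. They prove tightness when the divergence is locally $\chi_g^2$ and the channel satisfies $g$-detailed balance. The Hirche–Tomamichel divergences then call for the BKM function $g(x)=\log(x)/(x-1)$, and the Matsumoto divergences for $g(x)=(x+1)/(2x)$. BKM detailed balance is also necessary for a master equation to be a gradient flow of the relative entropy [4].

For many-body systems, one must ask which of these conditions a local dynamics can satisfy. For the KMS function $g_{\mathrm{KMS}}(x)=x^{-1/2}$, every short-range Hamiltonian has quasi-local samplers [5], [6]. We answer the question for every other $g$.

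Throughout, $H$ is a translation-invariant qubit Hamiltonian on $\mathbb Z^D$ with exponentially decaying interactions, and $0<\beta<\infty$. "Quasi-local" allows any tails that decay faster than every power, and any number of jump operators per site. A *glider* is a quasi-local wave packet whose frequency under $H$ is exactly $\omega+v\cdot q$ at momentum $q$. Section II gives the precise definitions.

**Theorem 1.** *Let $\varphi$ be a translation-invariant equilibrium state of $H$ at inverse temperature $\beta$. Consider translation-invariant quasi-local Lindbladians, and detailed balance with respect to $\varphi$. The following are equivalent.*

1. *Some nonzero Lindbladian satisfies $g$-detailed balance for some $g\neq g_{\mathrm{KMS}}$.*
2. *$H$ has a glider.*
3. *Some nonzero Lindbladian satisfies $g$-detailed balance for all $g$.*

*Moreover, suppose $g(x)\ne x^{-1/2}$ for all $x\neq1$. Then every such Lindbladian with $g$-detailed balance commutes with the Hamiltonian evolution and satisfies GNS detailed balance.*

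Commuting finite-range Hamiltonians have gliders with $v=0$. Our second result gives models that have none.

**Theorem 2.** *There are no gliders for:*

1. *a residual, hence dense, subset of the Banach space of number-conserving interactions with a given exponential decay rate, in any dimension;*
2. *the transverse-field Ising chain with nonzero coupling and field;*
3. *the isotropic Heisenberg chain.*

In finite volume, the sampler need not be translation invariant.

**Theorem 3.** *Suppose $H$ has no glider, and fix $\beta$ and $g\ne g_{\mathrm{KMS}}$. Let $\mathcal L_n$ be uniformly quasi-local Lindbladians on tori of side $2n+1$, each satisfying $g$-detailed balance with respect to the Gibbs state. Then their spectral gaps tend to zero.*

This holds however high the temperature is. By contrast, on finite-range periodic chains the KMS samplers of [5] obey a size-independent modified log-Sobolev inequality at every positive temperature [7], so their gaps stay bounded below. For the Ising and Heisenberg chains, KMS is therefore the only member of the family that is compatible with both quasi-locality and a uniform gap.

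In finite dimensions, Alicki [8] showed that GNS detailed balance forces commutation with the Hamiltonian evolution. The difficulty of enforcing it with finite energy resolution motivated [5] and [6]. We know of no earlier theorem that excludes all quasi-local constructions, or that treats general $g$. Proposition 7 below is a lattice relative of the result of Narnhofer, Requardt and Thirring [9] that sharp thermal quasiparticles cannot scatter. Its proof uses a kinematic idea in the spirit of Coleman and Mandula [10]. The word "glider" comes from quantum cellular automata [11].

Two limitations should be noted. Theorem 3 gives no rate, and we do not exclude gliders for any specific non-integrable finite-range model.

Sections III and IV prove Theorem 1, and Section V proves Theorems 2 and 3. Two technical lemmas are proved in the Appendix.

## II. Preliminaries

Let $\mathcal A$ be the norm closure of the local operators on qubits indexed by $\mathbb Z^D$. Write $\operatorname{tr}$ for its normalized trace, $\|A\|_2^2=\operatorname{tr}A^*A$, and $\tau_x$ for translations. Let $|x|$ be the sup norm, $\Lambda_r=\{x:|x|\le r\}$, and $E_r$ the normalized partial trace over the complement of $\Lambda_r$. The algebra $\mathcal A_\infty$ of *quasi-local operators* consists of those $A$ for which
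$$\|A\|_{(k)}=\|A\|+\sup_{r\ge0}(1+r)^k\|A-E_rA\|$$
is finite for every $k$. The Hamiltonian is $H=\sum_x\tau_xh$, where $h=h^*$ and, for some $a>0$,
$$\|h\|+\sup_r e^{ar}\|h-E_rh\|<\infty. \tag{1}$$
We put $\delta=[H,\cdot\,]$ and $\alpha_t=e^{it\delta}$, and rescale $H$ so that $\beta=1$. Constants hidden in $\lesssim$ may depend on $H$, $D$ and the norm indices.

**Lemma 1.** *$\mathcal A_\infty$ is a Fréchet $*$-algebra in which local operators are dense and closed bounded sets are compact. Moreover,*
$$\|\tau_xA\|_{(k)}\lesssim(1+|x|)^k\|A\|_{(k)},\qquad \|\alpha_tA\|_{(k)}\lesssim(1+|t|)^k\|A\|_{(k)},$$
$$\|[A,\tau_xB]\|_{(k)}\lesssim(1+|x|)^{-l}\|A\|_{(k+l)}\|B\|_{(k+l)}.$$
*The map $\delta$ preserves $\mathcal A_\infty$, and $t\mapsto\alpha_tA$ is differentiable in $\mathcal A_\infty$.*

For $f\in C_c^\infty(\mathbb R)$, write $f(u)=\int\check f(t)e^{itu}dt$ and $f(\delta)A=\int\check f(t)\alpha_t(A)\,dt$. This preserves $\mathcal A_\infty$. The *spectrum* $\operatorname{sp}A$ is the support of the distribution $f\mapsto f(\delta)A$. If it is compact, a cutoff defines $f(\delta)A$ for every smooth $f$. For compact spectra, $\operatorname{sp}A^*=-\operatorname{sp}A$ and $\operatorname{sp}AB\subset\operatorname{sp}A+\operatorname{sp}B$. Let $\Sigma=-\Sigma$ be the closure of the union of all spectra.

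An *equilibrium state* is a KMS state for $\alpha_t$. We use the following facts [12, Sec. 5.3]. Equilibrium states form a weak-$*$ compact convex set and are faithful on $\mathcal A$. In the GNS representation the cyclic vector is separating, and $\alpha_t$ fixes the center pointwise. Multiplying the state by a nonzero positive central element gives a multiple of an equilibrium state. Finally, there are complex measures $\mu_{A,B}$, supported in $\operatorname{sp}A\cap\operatorname{sp}B$ and positive when $A=B$, such that
$$\varphi(A^*\alpha_tB)=\int e^{itu}d\mu_{A,B}(u),\qquad \varphi(\alpha_t(B)A^*)=\int e^{itu}e^{-u}d\mu_{A,B}(u). \tag{2}$$

A *standard monotone function* is an operator monotone decreasing $g$ with $g(1)=1$ and $g(1/x)=xg(x)$. The function $m(u)=1/g(e^{-u})$ is real analytic and satisfies $0<m(u)\le(1+e^{-u})/2$ [2].

**Definition 1.** Let $\langle A,B\rangle_g=\int m\,d\mu_{A,B}$. A map $\mathcal L:\mathcal A_\infty\to\mathcal A$ satisfies *$g$-detailed balance* if $\langle A,\mathcal LB\rangle_g=\langle\mathcal LA,B\rangle_g$ for all $A,B\in\mathcal A_\infty$. Taking $m=1$ instead defines *GNS detailed balance*.

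For a finite system in a state $\sigma$, we have $\langle A,B\rangle_g=\operatorname{Tr}[A^*(\Omega^g_\sigma)^{-1}B]$ in the notation of [1], [2]. Thus this is their condition, written in the Heisenberg picture. By (2), $|\langle A,B\rangle_g|\le\|A\|\|B\|$. We set
$$Z_g=\{u:m(u)m(-u)=1\}=\{u:g(e^u)=e^{-u/2}\}.$$
This set contains $0$. By analyticity, it is discrete unless $g=g_{\mathrm{KMS}}$.

**Definition 2.** Let $\mathcal D_L(A)=\frac12(L^*[A,L]+[L^*,A]L)$. A *translation-invariant quasi-local Lindbladian* is a map
$$\mathcal L(A)=\sum_x\Big(i[\tau_xG,A]+\int\mathcal D_{\tau_xL}(A)\,d\nu(L)\Big). \tag{3}$$
Here $G=G^*\in\mathcal A_\infty$, and $\nu$ is a positive measure on traceless elements of $\mathcal A_\infty$ with $\int\|L\|_{(k)}^2d\nu<\infty$ for all $k$.

Tracelessness is no restriction, since adding a scalar to $L$ only changes $G$. By Lemma 1, $\|\mathcal LA\|\le C\|A\|_{(D+1)}$. Also,
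$$\mathcal L(AB)-\mathcal L(A)B-A\mathcal L(B)=\sum_x\int[\tau_xL^*,A][B,\tau_xL]\,d\nu. \tag{4}$$
The right side tends to zero in norm when $B$ is translated to infinity.

We also need momentum space. Let $\mathcal K$ be the completion of the traceless operators in $\|\cdot\|_2$. The nontrivial Pauli strings form an orthonormal basis on which $\mathbb Z^D$ acts freely. From each orbit choose a string that acts nontrivially at the origin. Let $\Pi_0$ project onto the closed span $\mathcal K_0$ of the chosen strings. For traceless $A\in\mathcal A_\infty$, put
$$\hat A(q)=\sum_xe^{iq\cdot x}\,\Pi_0\tau_xA,\qquad q\in\mathbb T^D.$$
Since $\|\Pi_0\tau_xA\|_2\lesssim(1+|x|)^{-k}\|A\|_{(k)}$, the function $\hat A$ is smooth, with $C^k$ norm $\lesssim\|A\|_{(k+D+1)}$. The transform extends to a unitary map $\mathcal K\to L^2(\mathbb T^D;\mathcal K_0)$, and
$$\langle\hat A(q),\hat B(q)\rangle=\sum_xe^{iq\cdot x}\operatorname{tr}(A^*\tau_xB).$$
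Hence $U_t(q)\hat A(q)=\widehat{\alpha_tA}(q)$ defines a unitary group on $\mathcal K_0$ for every $q$, strongly continuous in $(t,q)$. These groups are the fibers of the unitary group $U_t$ that $\alpha_t$ induces on $\mathcal K$.

For a smooth function $c(q)=\sum_xc_xe^{-iq\cdot x}$, write $c\star A=\sum_xc_x\tau_xA\in\mathcal A_\infty$. Then $\widehat{c\star A}=c\hat A$.

**Definition 3.** A *sharp mode* is a nonzero traceless $A\in\mathcal A_\infty$ with $\alpha_tA=e^{it\varepsilon}\star A$ for all $t$, where $\varepsilon:\mathbb T^D\to\mathbb R$ is smooth. It is a *glider* if $\hat A$ is supported in an open ball on which $\varepsilon(q)=\omega+v\cdot q$.

The adjoint of a sharp mode or glider is again one, with dispersion $-\varepsilon(-q)$.

## III. Rigidity of detailed balance under locality

In this section we show that a Lindbladian of the form (3) with $g$-detailed balance can change the frequency of an observable only by elements of $Z_g$. The reason is that a distant excitation shifts all frequencies without affecting the local dynamics, so detailed balance must survive such shifts.

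Fix an equilibrium state $\psi$, a continuous linear map $\mathcal L:\mathcal A_\infty\to\mathcal A$, and $A,B\in\mathcal A_\infty$. Define distributions in two frequencies $(u,v)$ by
$$T(f_1\otimes f_2)=\psi\big((\bar f_1(\delta)A)^*\,\mathcal Lf_2(\delta)B\big),$$
$$T'(f_1\otimes f_2)=\psi\big((\mathcal L\bar f_1(\delta)A)^*\,f_2(\delta)B\big).$$
They are supported in $\Sigma\times\Sigma$. They are tempered by Lemma 1. For example, $T$ is the Fourier transform of the polynomially bounded continuous function $(s,t)\mapsto\psi(A^*\alpha_s\mathcal L\alpha_tB)$.

**Lemma 2.** *A continuous $*$-derivation $\mathcal L:\mathcal A_\infty\to\mathcal A$ with $g$-detailed balance is zero.*

*Proof.* Take $\psi=\varphi$. Detailed balance with first argument $1$ gives $\varphi\circ\mathcal L=0$. The Leibniz rule then gives $T'=-T$. Detailed balance also gives $m(u)T=m(v)T'$. Hence $(m(u)+m(v))T=0$, so $T=0$. Thus $\varphi(A^*\mathcal LB)=0$ for all $A,B$, and faithfulness finishes the proof. ∎

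For the rest of this section, $\mathcal L$ has the form (3) and satisfies $g$-detailed balance for a translation-invariant equilibrium state $\varphi$. Put
$$\Gamma_t(A,B)=A^*\alpha_t(\mathcal LB)-(\mathcal LA)^*\alpha_t(B).$$
For an equilibrium state $\psi$, the function $\psi(\Gamma_t(A,B))$ is the Fourier transform of the measure $\lambda^\psi_{A,B}=\mu_{A,\mathcal LB}-\mu_{\mathcal LA,B}$. This measure is supported in $\operatorname{sp}A\cup\operatorname{sp}B$.

**Lemma 3.** *There is an equilibrium state $\psi$ such that*
$$\int m(u+\omega)\,d\lambda^\psi_{A,B}(u)=0 \tag{5}$$
*for all $\omega\in\Sigma$ and all $A,B\in\mathcal A_\infty$ with disjoint compact spectra.*

*Proof.* Let $\mathcal S$ be the set of translation-invariant equilibrium states for which (5) holds with $\omega=0$ for all such $A,B$. After cutting off $m$ outside a large interval, this condition reads
$$\int\check m(t)\,\psi(\Gamma_t(A,B))\,dt=0. \tag{6}$$
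So $\mathcal S$ is convex and weak-$*$ compact. It contains $\varphi$. Let $\psi$ be an extreme point.

In the GNS representation of $\psi$, the averages $|\Lambda_R|^{-1}\sum_{x\in\Lambda_R}\tau_xC$ converge strongly for every $C\in\mathcal A$. Indeed, they converge on the cyclic vector by the mean ergodic theorem, they are bounded, and that vector is separating. The limit $M(C)$ is translation invariant. It commutes with all local operators, so it is central. In particular, $M(\alpha_tC)=M(C)$.

Let $A',B'\in\mathcal A_\infty$ have spectra in one common interval. If the interval is short enough, $A\tau_xA'$ and $B\tau_xB'$ have disjoint spectra, contained in a compact set independent of $x$. By (4) and Lemma 1, as $|x|\to\infty$,
$$\Gamma_t(A\tau_xA',B\tau_xB')=\Gamma_t(A,B)\,\tau_x(A'^*\alpha_tB')+A^*\alpha_t(B)\,\tau_x\Gamma_t(A',B')+o(1).$$
All terms are bounded uniformly in $x$ and $t$. Insert this in (6) and average over $x$. The second term contributes zero, because $\psi(\,\cdot\,Z)$ is $\alpha$-invariant for central $Z$ and $0\notin\operatorname{sp}(A^*\alpha_tB)$. Dominated convergence gives
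$$\int\check m(t)\,\psi\big(\Gamma_t(A,B)\,M(A'^*\alpha_tB')\big)\,dt=0. \tag{7}$$

First take $A'=1$ and $B'=f(\delta)C$, where $C$ is local, $0\le C\le1$, and $f$ is supported near $0$ with $f(0)=1$. Then $M(\alpha_tB')=M(C)$. By (7), the functional $\psi(\,\cdot\,M(C))$ satisfies (6). Therefore
$$\psi=\psi(\,\cdot\,M(C))+\psi(\,\cdot\,(1-M(C)))$$
is a sum of nonnegative multiples of elements of $\mathcal S$. Extremality forces $M(C)$ to be a scalar. By linearity and density, $M(C)=\psi(C)$ for all $C\in\mathcal A$.

Now let $\omega\in\Sigma$. Choose $A'=B'$ with spectrum in $[\omega-\epsilon,\omega+\epsilon]$ and $\psi(A'^*A')=1$. Equation (7) becomes
$$\iint m(u+u')\,d\lambda^\psi_{A,B}(u)\,d\mu_{A',A'}(u')=0.$$
Letting $\epsilon\to0$ proves (5). ∎

**Proposition 4.** *For every $f\in C_c^\infty(\mathbb R\setminus Z_g)$ and $B\in\mathcal A_\infty$,*
$$\int\check f(t)\,\alpha_t\mathcal L\alpha_{-t}(B)\,dt=0. \tag{8}$$

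*Proof.* Form $T$ and $T'$ using the state of Lemma 3. On the open set $\{u\ne v\}$, that lemma says
$$m(u+\omega)\,T=m(v+\omega)\,T'\qquad(\omega\in\Sigma).$$
Let $(u_0,v_0)\in\operatorname{supp}T$ with $u_0\ne v_0$. Both $-u_0$ and $-v_0$ lie in $\Sigma$. Use these two values of $\omega$ and eliminate $T'$. Near $(u_0,v_0)$ we obtain
$$\big[m(u-u_0)m(v-v_0)-m(u-v_0)m(v-u_0)\big]\,T=0.$$
The bracket must vanish at $(u_0,v_0)$. Since $m(0)=1$, this means $u_0-v_0\in Z_g$. As $0\in Z_g$ too, we conclude that $f(u-v)T=0$.

Write $\mathcal L^f(B)$ for the left side of (8). Then $f(u-v)T$ is the Fourier transform of $\psi(A^*\alpha_s\mathcal L^f\alpha_tB)$. Hence $\psi(A^*\mathcal L^fB)=0$ for all $A$, and faithfulness gives (8). ∎

## IV. From detailed balance to gliders

The maps $\alpha_t\mathcal L\alpha_{-t}$ may grow with $t$. To exploit (8), we pass to a bounded object, the infinite-volume version of the coefficient matrix of [13]:
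$$\mathcal C=\sum_x\int|\tau_xL\rangle\langle\tau_xL|\,d\nu(L)\quad\text{on }\mathcal K.$$
By Parseval's identity, this *Kossakowski operator* has fibers
$$\mathcal C(q)=\int|\hat L(q)\rangle\langle\hat L(q)|\,d\nu(L).$$
They are positive, trace class and smooth in $q$. In particular, $\mathcal C$ is bounded. The Lindbladian $\alpha_t\mathcal L\alpha_{-t}$ has jump operators $\alpha_tL$, so its Kossakowski operator is $U_t\mathcal CU_t^*$.

**Lemma 5.** *(a) Let $P,P'$ be nontrivial Pauli strings, and let $W$ be a uniformly random Pauli string on $\Lambda_R$. Then*
$$\langle P',\mathcal CP\rangle=\lim_{R\to\infty}\mathbb E_W\operatorname{tr}[P'WP\,\mathcal L(W)].$$
*Once $\Lambda_R$ contains both supports, the expectation is bounded in modulus by $C_P\int\|L\|_{(D+1)}^2d\nu$.*

*(b) Two Lindbladians of the form (3) with the same Kossakowski operator differ by a derivation.*

**Lemma 6.** *If a nonzero Kossakowski operator commutes with every $U_t$, then $H$ has a sharp mode.*

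*Proof.* By continuity, $\mathcal C(q)$ commutes with $U_t(q)$ for every $q$. Choose $q_0$ with $\mathcal C(q_0)\ne0$. Its largest eigenvalue is isolated and has finite multiplicity. A small contour around this eigenvalue defines a smooth finite-rank spectral projection $\Pi(q)$ on a ball $V$ around $q_0$. It commutes with $U_t(q)$, and $\mathcal C(q)$ has a smooth inverse on its range.

We claim that every smooth section $\zeta$ of $\operatorname{ran}\Pi$ with compact support in $V$ equals $\hat A$ for some traceless $A\in\mathcal A_\infty$. Write $\zeta(q)=\mathcal C(q)\xi(q)$ with $\xi$ smooth and compactly supported in $V$. Set
$$c_L(q)=\langle\hat L(q),\xi(q)\rangle,\qquad A=\int c_L\star L\,d\nu(L).$$
For each $k$ there is $k'$ such that $\|c_L\star L\|_{(k)}\le C\|L\|_{(k')}^2$. So the integral converges in $\mathcal A_\infty$, and $\hat A=\zeta$.

Near $q_0$, we can therefore choose an orthonormal frame $\hat A_1,\dots,\hat A_r$ of $\operatorname{ran}\Pi$. In this frame, the generator of $U_t(q)$ is the smooth Hermitian matrix $\langle\hat A_i(q),\widehat{\delta A_j}(q)\rangle$. Restrict to a ball where its number of distinct eigenvalues is maximal. There its eigenvalues and eigenprojections are smooth. Choose an eigenvalue $\varepsilon(q)$ and a nonzero, smooth, compactly supported section of eigenvectors. Extend $\varepsilon$ smoothly from the support of this section to $\mathbb T^D$. The claim now provides a sharp mode. ∎

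The next result shows that a sharp mode of a spin system cannot disperse.

**Proposition 7.** *If $A$ is a sharp mode, the Hessian of $\varepsilon$ vanishes wherever $\hat A\ne0$. In particular, $\chi\star A$ is a glider for a suitable cutoff $\chi$.*

*Proof.* Suppose otherwise. Then there is a ball $V$ on which $\hat A$, $\varepsilon$ and the Hessian of $\varepsilon$ are all nonzero. Replace $A$ by $\chi\star A$, with $\chi\ne0$ smooth and compactly supported in $V$. Now $\operatorname{sp}A\subset\varepsilon(V)$ lies strictly on one side of $0$. By (2) and faithfulness,
$$\varphi([A^*,A])=\int(1-e^{-u})\,d\mu_{A,A}(u)\neq0.$$

Define
$$B_q=\sum_xe^{iq\cdot x}[A^*,\tau_xA].$$
By Lemma 1, this is a traceless element of $\mathcal A_\infty$ that depends continuously on $q$. Its average over $q$ is $[A^*,A]\ne0$. Hence $\hat B_{q_1}(p_1)\ne0$ for some $q_1,p_1$. Replacing the second $A$ in the commutator by $c\star A$ multiplies $B_q$ by $c(q)$. Taking $c$ supported in $V$ and equal to $1$ on $\operatorname{supp}\hat A$ shows that $q_1\in V$.

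Now let $c=e^{it\varepsilon}$. Substituting $\alpha_tA=c\star A$ in both factors gives
$$\alpha_tB_q=c(q)\sum_y\overline{c_y}\,e^{iq\cdot y}\,\tau_yB_q.$$
Therefore
$$U_t(p)\hat B_q(p)=e^{it[\varepsilon(q)-\varepsilon(q-p)]}\hat B_q(p).$$
For $p$ near $p_1$ and $q,q'$ near $q_1$, the vectors $\hat B_q(p)$ and $\hat B_{q'}(p)$ are not orthogonal. They are eigenvectors of the same unitary group, so their eigenvalues agree. Thus $\varepsilon(q)-\varepsilon(q-p)$ is locally independent of $q$, and
$$\nabla\varepsilon(q)=\nabla\varepsilon(q-p)$$
near $(q_1,p_1)$. Vary $q$ and $p$ with $q-p$ fixed. This shows that $\nabla\varepsilon$ is constant near $q_1\in V$, a contradiction. ∎

For the converse, we use a glider in place of an eigenoperator in the construction of [8].

**Lemma 8.** *If $H$ has a glider, some nonzero Lindbladian of the form (3) commutes with $\alpha_t$ and satisfies GNS detailed balance.*

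*Proof.* Let $A$ be a glider. Take $G=0$ and the two jump operators
$$L_1=e^{-\delta/4}(A),\qquad L_2=e^{-\delta/4}(A^*).$$
Note that $L_2^*=e^{\delta/4}(A)$ and $f(\delta)A=(f\circ\varepsilon)\star A$.

Let $b$ be a bounded sesquilinear map such that $b(\tau_xA,\tau_yA)$ is summable in one of $x,y$, uniformly in the other. Rearranging an absolutely convergent sum gives
$$\sum_xb\big(\tau_x(c\star A),\tau_x(c'\star A)\big)=\sum_w\Big(\sum_y\overline{c_y}c'_{y+w}\Big)\sum_xb(\tau_xA,\tau_{x+w}A). \tag{9}$$
This depends only on the product $\bar cc'$. The same holds with $A^*$ in place of $A$. Apply (9) to the two terms of $\mathcal D_L$. Since $|e^{it\varepsilon}|=1$, replacing $L_j$ by $\alpha_tL_j$ leaves $\mathcal L$ unchanged. So $\mathcal L$ commutes with $\alpha_t$.

By (2), for $X,Y\in\mathcal A_\infty$ and $L$ of compact spectrum,
$$2\varphi(X^*\mathcal D_LY)=\varphi(X^*L^*[Y,L])+\varphi\big((e^\delta L)X^*[L^*,Y]\big).$$
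By (9), the sum of the last term over translates of $L_1$ equals the sum of $\varphi(L^*X^*[L,Y])$ over translates $L$ of $L_2$. The same is true with the indices exchanged. Adding up,
$$\varphi(X^*\mathcal LY)=-\frac12\sum_{x,j}\varphi\big([X,\tau_xL_j]^*[Y,\tau_xL_j]\big).$$
This form is Hermitian, which is GNS detailed balance. It is nonzero because $L_1$ is not a scalar. ∎

*Proof of Theorem 1.* We first record a simple fact. Suppose $\mathcal L$ commutes with $\alpha_t$ and satisfies either GNS or $g$-detailed balance. Testing with $A$ and $\alpha_tB$ shows that $m\,(\mu_{A,\mathcal LB}-\mu_{\mathcal LA,B})$ has zero Fourier transform. Since $m>0$, the two measures agree, so $\mathcal L$ satisfies all of these conditions. With Lemma 8, this gives $2\Rightarrow3$. The implication $3\Rightarrow1$ is immediate.

Now let $\mathcal L$ satisfy $g$-detailed balance. Apply Lemma 5(a) to $\alpha_t\mathcal L\alpha_{-t}$. Its bound grows polynomially in $t$, so Proposition 4 and dominated convergence give
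$$\int\check f(t)\,U_t\mathcal CU_t^*\,dt=0\qquad\text{for all }f\in C_c^\infty(\mathbb R\setminus Z_g), \tag{10}$$
in the weak sense.

Suppose $g\neq g_{\mathrm{KMS}}$ and $\mathcal L\ne0$. By Lemma 2, $\mathcal C\ne0$. Choose a Schwartz probability density $p$ whose Fourier transform is supported in an interval meeting $Z_g$ only at $0$. Then
$$\bar{\mathcal C}=\int p(t)\,U_t\mathcal CU_t^*\,dt$$
is nonzero. It is the Kossakowski operator of the measure $\int p(t)\,(\alpha_t)_*\nu\,dt$, which satisfies the moment conditions by Lemma 1. By (10), each matrix element of $U_t\bar{\mathcal C}U_t^*$ has Fourier transform supported at $0$. It is therefore a polynomial in $t$, and being bounded, it is constant. Lemma 6 and Proposition 7 now give a glider. This proves $1\Rightarrow2$.

Finally, suppose $Z_g=\{0\}$. The same reasoning applied directly to (10) shows that $U_t\mathcal CU_t^*=\mathcal C$. By Lemma 5(b), $\alpha_t\mathcal L\alpha_{-t}-\mathcal L$ is a $*$-derivation. It satisfies $g$-detailed balance because $\alpha_t$ preserves $\langle\cdot,\cdot\rangle_g$. It vanishes by Lemma 2, and the first paragraph gives GNS detailed balance. ∎

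## V. Application to Spin Models and Quantum $f$-Divergences

We begin by excluding gliders. Call $h$ *number conserving* if it is invariant under the phase rotations generated by $\sum_xn_x$, where $n_x=|1\rangle\langle1|_x$. For fixed $a$, these $h$ form a real Banach space with norm (1).

Represent $\mathcal A$ faithfully on $\bigoplus_{N\ge0}\mathcal H_N$, where $\mathcal H_N$ has a basis $|S\rangle$ indexed by the $N$-element sets of occupied sites. After subtracting a scalar, $h=\sum_rh_r$, where $h_r$ is supported in $\Lambda_r$, annihilates $|\emptyset\rangle$, and has exponentially small norm. Since $\pm h_r\le\|h_r\|\sum_{y\in\Lambda_r}n_y$, the restriction $H_N$ of $H$ to $\mathcal H_N$ is bounded and depends continuously on $h$. These operators implement $\alpha_t$.

For $N\ge1$, translations act freely on configurations. Call $S$ a *shape* if its center of mass lies in $[0,1)^D$. Fourier transformation decomposes $H_N$ into operators $H_N(K)$ on the $\ell^2$ space of shapes, with translation by $y$ acting as $e^{-iK\cdot y}$. Each $h_r$ contributes a trigonometric polynomial in $K$. Hence $H_N(K)$ is norm continuous in both $K$ and $h$.

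**Lemma 9.** *Suppose a number-conserving $H$ has a glider. Then, for some $N\ge1$ and all $K$ in some open ball, $H_N(K)$ has a nonzero eigenvector that is continuous in $K$, with an eigenvalue that is affine in $K$.*

*Proof.* Let $A$ be the glider, and write $A=\chi\star A$ with $\chi$ supported in its ball. Subtract the scalar $\langle\emptyset|A|\emptyset\rangle$ from $A$. The result is nonzero. It still satisfies $\alpha_tA=e^{it\varepsilon}\star A$ and $A=\chi\star A$, because the vacuum state is invariant under $\alpha_t$ and $\tau_x$.

Choose a nonzero block $\mathcal H_{N'}\to\mathcal H_N$ of $A$ with $N+N'$ minimal. Passing to the adjoint if needed, assume $N\ge N'$, so that $N\ge1$.

The entries $\langle S|A|S'\rangle$ of this block decay faster than every power of $R=\max_{x\in S\cup S'}|x|$. To see this, approximate $A$ by $E_{R-1}A$. An entry of the approximant is either zero or equal to its entry at $(S\cap\Lambda_{R-1},S'\cap\Lambda_{R-1})$. The corresponding entry of $A$ vanishes by minimality. So $|\langle S|A|S'\rangle|\le2\|A-E_{R-1}A\|$.

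The Fourier transform $a(K,K')$ of the block is therefore a continuous, Hilbert–Schmidt-valued function. It vanishes unless $K-K'\in\operatorname{supp}\chi$, and
$$H_N(K)\,a(K,K')-a(K,K')\,H_{N'}(K')=\varepsilon(K-K')\,a(K,K').$$
If $N'=0$, read $K'=0$ and $H_0=0$.

Choose $(K_0,K')$ with $a=a(K_0,K')\ne0$. The compact operator $a^*a$ commutes with $H_{N'}(K')$. Hence $H_{N'}(K')$ has an eigenvector $\xi$, with some eigenvalue $E'$, such that $a\xi\ne0$. For $K$ near $K_0$, the vector $a(K,K')\xi$ is a nonzero eigenvector of $H_N(K)$. Its eigenvalue $E'+\varepsilon(K-K')$ is affine. ∎

*Proof of Theorem 2.* (1) Fix $N\ge1$, an integer $j\geq1$, three shapes $S_-,S_0,S_+$, and three distinct rational momenta with $K_0=(K_-+K_+)/2$. Let $F$ be the set of $h$ for which there are energies with $E_0=(E_-+E_+)/2$ and
$$\langle S_i|\mathbf 1_{\{E_i\}}(H_N(K_i))|S_i\rangle\ge1/j,\qquad i\in\{-,0,+\}.$$
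By Lemma 9, every $h$ with a glider lies in one of these countably many sets. Each $F$ is closed: along a convergent sequence the energies are bounded, and the spectral measures converge weakly.

It remains to show that $F$ has empty interior. Choose a real trigonometric polynomial $p(K)=\sum_yp_ye^{-iK\cdot y}$ with $p(K_0)=1$ and $p(K_\pm)=0$. Put $b_S=\prod_{x\in S}|0\rangle\langle1|_x$, and let $h'$ be the Hermitian part of $\sum_yp_y\,b^*_{S_0+y}b_{S_0}$. This operator is local and number conserving. Adding $sh'$ to $h$ adds $s\,p(K)|S_0\rangle\langle S_0|$ to $H_N(K)$.

The operators $H_N(K_\pm)$ do not change. So $E_0$ is confined to a countable set independent of $s$. We now use a standard property of rank-one perturbations [14]. If $\xi$ and $\xi'$ are eigenvectors at $K_0$ with the same eigenvalue, for parameters $s$ and $s'$, then
$$(s-s')\langle\xi|S_0\rangle\langle S_0|\xi'\rangle=0.$$
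Each possible $E_0$ thus serves for at most one $s$. Hence $h+sh'\in F$ for only countably many $s$, and $F$ is nowhere dense. Baire's theorem applies.

(2) Let $h=-JX_0X_1-BZ_0$ with $JB\ne0$. The Jordan–Wigner transformation identifies the operators that are even under the global spin flip with the even part of a free-fermion algebra [15]. The one-particle frequencies are $\pm e(k)$, where $e(k)=2(J^2+B^2-2JB\cos k)^{1/2}$.

The even part of $\mathcal K$ is then the sum of the $r$-particle spaces with $r\ge2$ even. On each of them, momentum and frequency act by multiplication by $\sum_ik_i$ and $\sum_i\pm e(k_i)$. Since $e'(k_1)\ne\pm e'(k_2)$ almost everywhere, the joint spectral measure is absolutely continuous on $\mathbb T\times\mathbb R$.

Suppose $A$ is a glider. Taking its even or odd part, we may assume it has definite parity. Its joint momentum–frequency spectrum lies in a line segment. The same holds for the even operator $A^*\tau_xA$, since spectra add under products. A segment has measure zero, so $A^*\tau_xA$ equals the scalar $\operatorname{tr}(A^*\tau_xA)$. As $|x|\to\infty$, this scalar tends to $0$, whereas $\|A^*\tau_xA\|_2\to\|A\|_2^2>0$. This is a contradiction.

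(3) The Heisenberg chain is number conserving. By Lemma 9, a glider would give a nonzero vector in some $\mathcal H_N$ whose joint momentum–energy spectrum lies in a segment.

We use completeness of the Bethe ansatz on the infinite chain [16]. It decomposes $\mathcal H_N$ into a direct sum, over partitions $N=n_1+\dots+n_r$, of $L^2$ spaces of absolutely continuous measures in the momenta $K_1,\dots,K_r$ of the bound clusters. Total momentum acts as $\sum_jK_j$ and energy as $c\sum_j(1-\cos K_j)/n_j$, with $c\ne0$. For every $v$, the analytic function
$$c\sum_j\frac{1-\cos K_j}{n_j}-v\sum_jK_j$$
is nonconstant, so its level sets are null. Hence no segment carries spectral weight. ∎

We turn to finite systems. Give $\Lambda_n$ the periodic translations $\tau^n_x$, and let $\sigma_n$ be the Gibbs state of $\sum_{x\in\Lambda_n}\tau_x^n(E_nh)$. Lindbladians
$$\mathcal L_n=\sum_{x\in\Lambda_n}\Big(i[\tau_x^nG_{n,x},\cdot\,]+\int\mathcal D_{\tau^n_xL}\,d\nu_{n,x}(L)\Big)$$
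on $\Lambda_n$ are *uniformly quasi-local* if, for every $k$,
$$b_k:=1+\sup_{n,x}\Big(\|G_{n,x}\|_{(k)}+\int\|L\|_{(k)}^2\,d\nu_{n,x}\Big)<\infty.$$
Under $g$-detailed balance, the *spectral gap* $\gamma_n$ is the least eigenvalue of $-\mathcal L_n$ on the orthogonal complement of the identity.

*Proof of Theorem 3.* It suffices to show that every subsequence has a further subsequence along which $\gamma_n\to0$.

Let $\bar{\mathcal L}_n$ be the average of $\mathcal L_n$ over translations. It satisfies $g$-detailed balance, because $\sigma_n$ is translation invariant. Its data $\bar G_n,\bar\nu_n$ are the averages of $G_{n,x},\nu_{n,x}$. Put
$$w(L)^2=\sum_{k\ge1}2^{-k}\|L\|^2_{(k)}/b_k.$$
Replacing $L$ by $L/w(L)$ and weighting the measure by $w^2$ leaves $\bar{\mathcal L}_n$ unchanged. The new measures have mass at most one. By Lemma 1, they are supported in one compact subset of $\mathcal A_\infty$.

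Pass to a subsequence along which these measures converge weakly to $\nu$, $\bar G_n\to G$ in $\mathcal A_\infty$, and $\sigma_n\to\varphi$ on local operators. Let $\mathcal L$ be given by (3). For local $A$, we have $\bar{\mathcal L}_nA\to\mathcal LA$ in norm. Indeed, each term of the sum over $x$ converges, and the terms are bounded by $C(1+|x|)^{-D-1}$ uniformly in $n$.

The finite-volume dynamics converge to $\alpha_t$ on local operators [17]. Hence $\varphi$ is an equilibrium state [12, Prop. 5.3.25], and it is translation invariant. By (2) and Lévy's continuity theorem, the measures $(1+e^{-u})\mu_{A,A}$ converge weakly for each local $A$. Since $m(u)/(1+e^{-u})$ is bounded and continuous, polarization shows that the $g$-inner products of local operators converge. The bound $|\langle A,B\rangle_g|\le\|A\|\|B\|$ and density then show that $\mathcal L$ satisfies $g$-detailed balance for $\varphi$. By Theorem 1, $\mathcal L=0$.

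Fix a nonscalar local $A$. Apply the variational bound for $\gamma_n$ to every translate of $A$ and average. This gives
$$\gamma_n\big(\langle A,A\rangle_{g,\sigma_n}-|\operatorname{Tr}\sigma_nA|^2\big)\le\|A\|\,\|\bar{\mathcal L}_nA\|\longrightarrow0.$$
The bracket has a positive limit because $\varphi$ is faithful and $m>0$. Thus $\gamma_n\to0$. ∎

We now return to the three families of divergences in [1]. Their tightness conditions use the following functions.

| Family | $g(x)$ | $Z_g$ |
|---|---|---|
| Hirche–Tomamichel | $\frac{\log x}{x-1}$ | $\{0\}$ |
| Matsumoto | $\frac{x+1}{2x}$ | $\{0\}$ |
| Petz | $\frac{f(x)+xf(1/x)}{f''(1)(x-1)^2}$ | discrete, unless $g=g_{\mathrm{KMS}}$ |

By Theorem 1, the first two conditions coincide for Lindbladians of the form (3), and both reduce to GNS detailed balance. Theorem 3 gives the following.

**Corollary 10.** *Suppose $H$ has no glider, and fix $\beta$. Let $\mathcal L_n$ be uniformly quasi-local, and suppose $\mathcal E_n=e^{\mathcal L_n^*}$ is primitive with fixed point $\sigma_n$. Assume one of the following:*

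1. *every $\mathcal L_n$ satisfies $g$-detailed balance for one fixed $g\ne g_{\mathrm{KMS}}$;*
2. *every equation $\dot\rho=\mathcal L_n^*\rho$ is the gradient flow of $D(\rho\|\sigma_n)$ for some $C^1$ Riemannian metric on the faithful states.*

*Then, for every quantum $f$-divergence in the sense of [1] that satisfies a Pinsker inequality,*
$$\lim_{n\to\infty}\ \lim_{k\to\infty}\eta_{\mathbb D_f}(\mathcal E_n^{\circ k},\sigma_n)^{1/k}=1.$$

*Proof.* By [4, Theorem 2.9], the second assumption implies BKM detailed balance. So $\gamma_n\to0$ in both cases. Let $X$ be a traceless Hermitian eigenoperator of $\mathcal L_n^*$ with eigenvalue $-\gamma_n$, scaled so that $\rho=\sigma_n+X>0$. The Pinsker inequality gives
$$\mathbb D_f(\mathcal E_n^{\circ k}\rho\|\sigma_n)\ge C_f\,e^{-2k\gamma_n}\|X\|_1^2.$$
The inner limit exists by submultiplicativity, and it therefore lies in $[e^{-2\gamma_n},1]$. ∎

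The obstruction comes from locality. For the BKM function, $\mathcal T=(\Omega_\sigma^{g_{\mathrm{KMS}}})^{-1}\Omega_\sigma^g$ is a channel, as is well known [18]. It evolves the whole system under $H$ for a random time with density $\frac\pi2\operatorname{sech}^2(\pi t)$. If a channel $\mathcal E$ satisfies KMS detailed balance, then $\mathcal E\mathcal T(\Omega^g_\sigma)^{-1}=\mathcal E(\Omega_\sigma^{g_{\mathrm{KMS}}})^{-1}$ is self-adjoint. Thus $\mathcal E\mathcal T$ satisfies BKM detailed balance, at the price of a global step whose random duration is shared by all sites.

## Appendix

*Proof of Lemma 1.* The quantity $\|A-E_rA\|$ is at most twice the distance from $A$ to the operators supported in $\Lambda_r$. This gives continuity of multiplication and the bound on $\tau_x$. Completeness follows from that of $\mathcal A$. Next,
$$\|A-E_RA\|_{(k)}\lesssim(1+R)^{-1}\|A\|_{(k+1)}.$$
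Since $E_R$ has finite rank, density and compactness follow.

For the commutator, normalize $\|A\|_{(k+l)}=\|B\|_{(k+l)}=1$. Truncating both operators at a radius just below $|x|/2$ gives $\|[A,\tau_xB]\|\lesssim(1+|x|)^{-k-l}$. This controls the terms with $r\le4|x|+4$ in the norm $\|\cdot\|_{(k)}$. For larger $r$, truncate both operators at radius $\lfloor r/2\rfloor$. The truncated commutator is supported in $\Lambda_r$, and the error is $\lesssim(1+r)^{-k-l}$. This proves the commutator bound. Summing it over $x$ shows that $\delta$ is continuous on $\mathcal A_\infty$.

The Lieb–Robinson bound [17] provides $a',v>0$ such that, for $X$ supported in $\Lambda_s$ and $r\ge s$,
$$\|\alpha_tX-E_r\alpha_tX\|\lesssim(1+s)^De^{-a'(r-s-v|t|)}\|X\|.$$
For $r\ge4v|t|$, apply it to $X=E_{\lfloor r/2\rfloor}A$. For smaller $r$, use the trivial bound $2\|A\|$. This proves the estimate on $\alpha_t$.

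On bounded time intervals, the orbit $\alpha_tA$ is norm continuous and bounded in every $\|\cdot\|_{(k)}$. It is therefore continuous in $\mathcal A_\infty$. Differentiability follows from $\alpha_tA-A=i\int_0^t\alpha_s\delta A\,ds$. ∎

*Proof of Lemma 5.* (a) The map $F_R(X)=\mathbb E_W\,WXW$ is the normalized partial trace over $\Lambda_R$. For any $X,Y$,
$$\mathbb E_W\operatorname{tr}[P'WP\,XWY]=\operatorname{tr}\big[F_R(PX)\,F_R(YP')\big].$$
Suppose $\Lambda_R$ contains both supports. Then $F_R(P)=F_R(P')=0$, so the terms of (3) with $X=1$ or $Y=1$ vanish. What remains is
$$\sum_x\int\operatorname{tr}\big[F_R(P\,\tau_xL^*)\,F_R(\tau_x(L)\,P')\big]\,d\nu.$$
We have $F_R(PX)=0$ whenever $X$ is supported away from $P$. Hence
$$\|F_R(P\,\tau_xL^*)\|\le C_P(1+|x|)^{-D-1}\|L\|_{(D+1)}$$
uniformly in $R$, which gives the stated bound. As $R\to\infty$, $F_R(X)\to\operatorname{tr}X$ in norm. Dominated convergence gives the limit
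$$\sum_x\int\operatorname{tr}(P\,\tau_xL^*)\operatorname{tr}(\tau_x(L)P')\,d\nu=\langle P',\mathcal CP\rangle.$$

(b) Let $A,B,X$ be local. Let $\Pi$ project onto the Pauli strings that meet the support of $A$ or of $B$. Then
$$\operatorname{tr}\big(X[L^*,A][B,L]\big)=\big\langle[A^*,L],[B,L]X\big\rangle=\langle\Pi L,\mathcal Q\,\Pi L\rangle$$
for a bounded operator $\mathcal Q$ on $\mathcal K$ that is independent of $L$. The operator $\Pi\mathcal C\Pi$ is trace class, since $\sum_x\int\|\Pi\tau_xL\|_2^2\,d\nu<\infty$. Pairing the right side of (4) with $X$ thus gives $\operatorname{Tr}[\mathcal Q\,\Pi\mathcal C\Pi]$, which depends only on $\mathcal C$. So the difference of the two Lindbladians obeys the Leibniz rule on local operators, and by continuity on $\mathcal A_\infty$. ∎
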